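# A Constant-Factor Approximation for Remote Matching over Matroid Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Remote-matching problem asks for $p$ points of a metric space whose minimum-weight perfect matching is as heavy as possible. Chandra and Halldórsson gave an $O(\log p)$-approximation when $p$ is at most half the number of points. Constant ratios have since been obtained when every set of $p$ points is feasible. We show that a constant ratio is attainable when the solution must be a base of an arbitrary matroid of even rank, given by an independence oracle. This covers exact regional quotas and facilities that are already built. The algorithm is deterministic, runs in polynomial time, and has ratio at most 289. It also handles objectives that join the points in groups of $q$ instead of pairs, for any $q\ge 2$ dividing the rank. The gain is in the constraints and objectives allowed; for a plain cardinality constraint, smaller constants are known.

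**Index Terms:** Facility Dispersion, Matroids, Local Search, Approximation Algorithms.

## 1 Introduction

Suppose you are expanding a chain of bakeries and want the shops well spread out. Some shops are already open and cannot be moved. Your contracts also fix exactly how many shops each district must receive. Where should the new ones go?

You could choose a few well separated sites and then fill the remaining quotas. But the sites you are forced to add may land beside the ones you chose and undo the separation. This paper shows how to control that effect when separation is measured by the minimum-weight matching.

**Formulation.** In the framework of Chandra and Halldórsson [6], the problem Remote-$\Pi$ asks for $p$ of the $n$ points of a metric space so that the lightest subgraph of type $\Pi$ on them is as heavy as possible. Their main result is an $O(\log p)$-approximation for Remote-pseudoforest and Remote-matching when $p\le n/2$.

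We let the feasible sets be the bases of a matroid of rank $p$. The uniform matroid gives the original problem, with no restriction on $p/n$. A partition matroid gives exact quotas, and a district with one site and quota one gives a forced point. Our main result strengthens the matching half of their theorem.

> For every metric and every matroid of even rank given by an independence oracle, a base whose minimum perfect matching is within a factor 289 of the optimum can be found in deterministic polynomial time.

We know of no earlier approximation algorithm for this problem, even for partition matroids. Table 1 lists the result alongside the published ones. We do not improve their constants for the uniform matroid.

| Feasible sets | Ratio | Source |
|---|---|---|
| All $p$-sets, $p\le n/2$ | $O(\log p)$ | [6] |
| All $p$-sets, $p\le n/3$ | $O(1)$, randomized | [12] |
| All $p$-sets, $p\le 6n/7$ | $7/2$ | [3] |
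| All $p$-sets | $4$ | [3] |
| Bases of any matroid of rank $p$ | $289$ | Theorem 3.1 |

*Table 1: Ratios for Remote-matching, with $p$ even. A ratio below 2 is NP-hard to obtain already for the uniform matroid [10].*

**Why are bases different?** Take two locations at distance 1, each holding two forced points. Add two districts of quota one, each with a site at either location. All four bases have spanning tree weight 1, and in all four the nearest-neighbor distances sum to 0. Yet two bases have matching weight 1 and two have matching weight 0.

The analysis in [6] bounds the matching from above by a spanning tree and from below by nearest-neighbor distances. Neither bound tells these bases apart. Nor is it enough to find a good independent set and extend it: one forced point from each location is an optimal independent set, and it extends to a base of value 0.

**Related work.** Halldórsson, Iwano, Katoh and Tokuyama [10] posed Remote-matching. Mahabadi and Narayanan [12] obtained the first constant ratio, by making many clusters odd at every distance scale. Iwata and Ravi [11] used cut packings to obtain ratio $3/2$ when the number of points is free. Ahadi, Alimi, Alipour and Tayefeh [3] carried that method over to a prescribed number. These algorithms rely on the freedom to choose among the subsets of a pool of candidates, which a matroid does not generally provide.

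Under matroid constraints, Abbassi, Mirrokni and Thakur [1] gave a 2-approximation for Remote-clique. Bhaskara, Ghadiri, Mirrokni and Svensson [4] gave a constant ratio for Remote-pseudoforest over independent sets. Gupta, Nagarajan and Ravi [9] treated monotone max-min objectives, with a logarithmic ratio for Steiner trees. Ceccarello, Pietracaprina and Pucci [5] built coresets for several measures other than matching.

We borrow the use of odd clusters at all scales from [12]. Moats, reduced edge lengths, and the count of degrees in a forest come from the primal-dual method of Agrawal, Klein and Ravi [2] and Goemans and Williamson [8]. We also use the shortest-cycle argument familiar from matroid intersection [13]. The main new ingredient is Lemma 3.4. It says that once small exchanges create no more odd clusters, every other base can be rearranged to differ from ours in only a few clusters.

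**Overview of paper.** Section 2 sets up notation and describes how moats are removed from a metric. Section 3 presents the algorithm and its analysis. Section 4 applies it to other remoteness measures, and Section 5 explains why the pseudoforest half of the theorem in [6] has no such extension. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Notation

The input is a set $V$ of $n$ points with a symmetric, nonnegative distance function $d$ satisfying the triangle inequality. Distinct points may be at distance zero. We scale rational distances to be integers. The matroid $M$ on $V$ has rank $p$ and is given by an independence oracle. Symmetric difference is written $\triangle$.

Fix an integer $q\ge2$ dividing $p$. A *$q$-connector* of a $p$-set $P$ is an edge set $F$ on $V$ such that each component of $(V,F)$ contains a multiple of $q$ points of $P$. Let $\mathsf{con}_q(P)$ be the least weight of a $q$-connector, and let $\mathsf{mat}(P)$ be the least weight of a perfect matching on $P$. For even $p$,

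$$\mathsf{con}_2(P)=\mathsf{mat}(P). \tag{1}$$

Indeed, a perfect matching is a 2-connector. Conversely, a 2-connector contains edge-disjoint paths pairing the points of $P$ [7], and these can be shortcut.

For a set $D$ of pairs of points and a distance function $\delta$, let $\mathsf{sf}_\delta(D)$ be the least $\delta$-weight of an edge set on $V$ that connects every pair in $D$.

We use the following standard facts about matroids [13, Chapter 39].

- If $X$ is a base and $y\notin X$, the fundamental circuit of $y$ consists of $y$ and those $x\in X$ for which $X-x+y$ is a base. Contracting a subset of $X$ removes that subset from the circuit.
- The bases of the dual matroid are the complements of the bases. Its independent sets are the complements of the spanning sets.

### 2.2 Moats and shrinking

Fix a distance function $\delta$ and a radius $\rho>0$. For $c\in V$ and $0\le s<\rho$, put

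$$\mathrm{ball}(c)=\{v:\delta(c,v)<\rho\},\qquad S(c,s)=\{v:\delta(c,v)\le s\}.$$

Call $c$ *live* for $P$ if the set of $s\in[0,\rho)$ for which $q$ does not divide $|P\cap S(c,s)|$ has total length at least $\rho/2$. The point $c$ need not belong to $P$.

A *packing* for $P$ is a set $C$ of live points, called *centers*, at pairwise distances greater than $2\rho$. The balls of the centers are disjoint.

**Observation 2.1** *Whether $c$ is live for $P$ depends only on $P\cap\mathrm{ball}(c)$. If $c$ is not live for $P$ and $(P\triangle P')\cap\mathrm{ball}(c)=\{c\}$, then $c$ is live for $P'$.*

For the second statement, each count $|P\cap S(c,s)|$ changes by exactly one. So every count that was divisible by $q$ ceases to be.

Given a packing $C$, define

$$f_c(v)=\max\{0,\rho-\delta(c,v)\},\qquad w(a,b)=\delta(a,b)-\sum_{c\in C}|f_c(a)-f_c(b)|.$$

Note that $|f_c(a)-f_c(b)|$ is the length of the set of $s\in[0,\rho)$ for which $S(c,s)$ separates $a$ from $b$.

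The weights $w$ are nonnegative. If $a$ and $b$ lie in the balls of different centers $c$ and $c'$, the sum equals

$$2\rho-\delta(c,a)-\delta(c',b)\le 2\rho-\delta(c,c')+\delta(a,b)<\delta(a,b).$$

Otherwise at most one term is nonzero, and it is at most $\delta(a,b)$.

To *shrink* $C$ is to replace $\delta$ by the shortest-path distance $\delta'$ under the weights $w$. Then

$$\delta(a,b)-\delta'(a,b)\ge\sum_{c\in C}|f_c(a)-f_c(b)|. \tag{2}$$

The next lemma bounds the cost of undoing this operation.

**Lemma 2.2** *For every set $D$ of pairs, $\mathsf{sf}_\delta(D)\le\mathsf{sf}_{\delta'}(D)+2\rho\,(|C|+|D|)$.*

*Proof.* Replace each edge of an optimal solution for $\delta'$ by a shortest $w$-path. This gives a graph of $w$-weight at most $\mathsf{sf}_{\delta'}(D)$ that connects each pair.

Let $\pi$ map the points of $\mathrm{ball}(c)$ to $c$, for each $c\in C$, and fix all other points. A point $a\in\mathrm{ball}(c)$ has $\delta(a,c)=\rho-f_c(a)$. So whenever $\pi(a)\ne\pi(b)$, the triangle inequality gives

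$$\delta(\pi(a),\pi(b))\le w(a,b)+\rho\,|\{\pi(a),\pi(b)\}\cap C|.$$

Apply $\pi$ to the graph and keep a minimal edge set connecting the images of the pairs. This is a forest of $\delta$-weight at most $\mathsf{sf}_{\delta'}(D)+\rho\sum_{c\in C}\deg(c)$.

Let $\ell$ be the number of its leaves outside $C$. By minimality, each of these is an endpoint of a pair and lies in no center's ball. The sum of $\deg(v)-2$ over the nonisolated vertices of a forest is at most zero, so $\sum_{c\in C}\deg(c)\le2|C|+\ell$.

Finally, join each endpoint that lies in a center's ball to that center. This adds at most $2|D|-\ell$ edges, each of length less than $\rho$. □

## 3 Matching and Connector Problems

The algorithm works from small distances to large ones. At each scale it grows a packing by local search, changing the base as it goes. It then shrinks the packing, so that later scales cannot count the same distance again.

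Let $B$ be a base and $C$ a packing for $B$. A *move* replaces $(B,C)$ by $(B',C')$, where $B'$ is a base, $C'$ is a packing for $B'$, and

$$|C'|=|C|+1,\qquad |C\setminus C'|\le1,\qquad |(B\triangle B')\cup(C'\setminus C)|\le4.$$

We say that the move *touches* the points of $(B\triangle B')\cup(C'\setminus C)$.

**The SHRINK Algorithm:**

*Step 1:* Let $B_{-1}$ be any base, and set $d_0=d$ and $\rho_j=9^j/4$. Let $J\ge 0$ be least such that $2\rho_J$ is at least the diameter of $V$.

*Step 2:* For $j=0,1,\dots,J$, run the following *stage* with distance $d_j$ and radius $\rho_j$. Start from $(B_{j-1},\emptyset)$ and make moves until none exists. Call the result $(B_j,C_j)$. Obtain $d_{j+1}$ from $d_j$ by shrinking $C_j$.

Output $B_J$.

Write $N_j=|C_j|$ and $\Lambda=\sum_{j=0}^J\rho_jN_j$. Let $A_j$ be the set of points touched in stage $j$. That stage makes exactly $N_j$ moves, so

$$|A_j|\le4N_j,\qquad C_j\cup(B_{j-1}\triangle B_j)\subseteq A_j. \tag{3}$$

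We also have $\sum_{j<i}\rho_j\le\rho_i/8$.

**Theorem 3.1** *Let $M$ be a matroid of rank $p$ on a finite metric space, given by an independence oracle, and let $q\ge2$ divide $p$. SHRINK runs in polynomial time, and every base $T$ satisfies*

$$\mathsf{con}_q(T)\le289\,\mathsf{con}_q(B_J).$$

*In particular, for $q=2$ it has ratio at most 289 for Remote-matching over the bases of $M$.*

*Proof.* The number of stages is logarithmic in the diameter, and each stage makes at most $n$ moves. There are $O(n^5)$ candidates for a move, each testable in polynomial time. All distances remain multiples of $1/4$ and never increase. The running time is therefore polynomial.

Lemma 3.3 below gives an edge set $F$ of weight at most $72\Lambda$ such that each component of $(V,F)$ contains equally many points of $T$ and $B_J$. The union of $F$ with a $q$-connector of $B_J$ is then a $q$-connector of $T$. Lemma 3.2 gives $\Lambda\le4\,\mathsf{con}_q(B_J)$. Hence

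$$\mathsf{con}_q(T)\le\mathsf{con}_q(B_J)+72\Lambda\le289\,\mathsf{con}_q(B_J).$$

The statement about matchings follows from (1). □

### 3.1 The value of the solution

**Lemma 3.2** $\mathsf{con}_q(B_J)\ge\Lambda/4$.

*Proof.* Let $F$ be a $q$-connector of $B_J$, and write $f_{j,c}$ for the function $f_c$ of stage $j$. Summing (2) over the stages and over the edges of $F$ gives

$$\sum_{ab\in F}d(a,b)\ \ge\ \sum_j\sum_{c\in C_j}\ \sum_{ab\in F}|f_{j,c}(a)-f_{j,c}(b)|.$$

If $q$ does not divide $|B_J\cap S|$, then $S$ is not a union of components of $(V,F)$, so an edge of $F$ leaves $S$. The innermost sum is therefore at least $\rho_j/2$ whenever $c$ is live for $B_J$ with respect to $d_j$ and $\rho_j$.

Each $c\in C_j$ is live for $B_j$. It remains live for $B_J$ unless its ball contains a point touched in a later stage. The balls of stage $j$ are disjoint, so by (3) at most $4\sum_{i>j}N_i$ of them contain such a point. The weight of $F$ is thus at least

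$$\sum_j\frac{\rho_j}{2}\Big(N_j-4\sum_{i>j}N_i\Big)\ \ge\ \frac12\Big(\Lambda-\frac{4\Lambda}{8}\Big)=\frac\Lambda4.\qquad\square$$

### 3.2 Comparison with another base

**Lemma 3.3** *For every base $T$ there is an edge set $F$ of $d$-weight at most $72\Lambda$ such that each component of $(V,F)$ contains equally many points of $T$ and $B_J$.*

The proof applies the following lemma once per stage. We prove it in Section 3.3.

**Lemma 3.4** *Suppose $(B,C)$ admits no move, with distance $\delta$ and radius $\rho$. Let $T$ be a base. Let $V$ be partitioned into classes so that any two points of $(T\triangle B)\cup C$ at distance at most $2\rho$ lie in the same class. Then there is a base $T'$ such that*

- *$T'$ has as many points as $T$ in every class, and*
- *$T'\triangle B$ meets at most $3|C|$ classes.*

*Proof of Lemma 3.3.* Put $T_{-1}=T$. We construct sets of pairs $D_j$ and bases $T_j$ for $j=0,\dots,J$. Let $G_j$ be the graph on $V$ with edge set $D_0\cup\dots\cup D_j$, so $G_{-1}$ has no edges.

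At step $j$, let $U_j=(T_{j-1}\triangle B_j)\cup C_j$. As long as two points of $U_j$ at $d_j$-distance at most $2\rho_j$ lie in different components of the current graph, add that pair to $D_j$. Then apply Lemma 3.4 to $(B_j,C_j)$ and $T_{j-1}$, with the components of $G_j$ as classes. Let $T_j$ be the resulting base.

We first check the counts. Components only merge, so $T$ and $T_{J-1}$ have equally many points in each component of $G_J$. By the choice of $J$, the set $T_{J-1}\triangle B_J$ lies within one component of $G_J$. Since $|T_{J-1}|=|B_J|$, these two bases also have equally many points in each component. It therefore suffices to connect every pair in $D_0\cup\dots\cup D_J$ at cost at most $72\Lambda$.

The pairs in $D_0$ have length zero, because $d$ is integral and $2\rho_0<1$. For $j\ge1$, (3) gives $U_j\subseteq(T_{j-1}\triangle B_{j-1})\cup A_j$. So $U_j$ meets at most $3N_{j-1}+4N_j$ components of $G_{j-1}$, and each pair added to $D_j$ reduces the number of components it meets by one. Hence

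$$\sum_{j\ge1}\rho_j|D_j|\le\sum_{j\ge1}\rho_j(3N_{j-1}+4N_j)\le31\Lambda. \tag{4}$$

Let $\sigma_j=\mathsf{sf}_{d_j}(D_j\cup\dots\cup D_J)$ and $\sigma_{J+1}=0$. Connect the pairs of $D_j$ directly and apply Lemma 2.2 to the remaining pairs. This gives

$$\sigma_j\le\sum_{ab\in D_j}d_j(a,b)+\sigma_{j+1}+2\rho_j\Big(N_j+\sum_{i>j}|D_i|\Big).$$

Summing over $j$ and using (4), we obtain

$$\sigma_0\le2\Lambda+\Big(2+\frac28\Big)\sum_{i\ge1}\rho_i|D_i|\le\Big(2+\frac94\cdot31\Big)\Lambda\le72\Lambda.\qquad\square$$

### 3.3 The exchange argument

*Proof of Lemma 3.4.* Consider the bases $T'$ that have the same class counts as $T$ and satisfy $T'\triangle B\subseteq T\triangle B$. Choose one with $|T'\triangle B|$ smallest. Put $X=B\setminus T'$ and $Y=T'\setminus B$. We must show that $X\cup Y$ meets at most $3|C|$ classes.

Let $L$ be obtained from $M$ by contracting $B\cap T'$ and restricting to $X\cup Y$. Then $X$ and $Y$ are complementary bases of $L$. For $W\subseteq X\cup Y$, the set $X\triangle W$ is a base of $L$ exactly when $B\triangle W$ is a base of $M$.

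Call a class *central* if it contains a center. Call a point of $X\cup Y$ *outer* if its class is not central. An outer point is at distance greater than $2\rho$ from every center. It is not live for $B$, since otherwise adding it to $C$ would be a move. A point of $X\cup Y$ in the ball of a center lies in that center's class.

We record three properties.

**(P1)** *$Y$ is the only base of $L$ with its class counts.*

Any other such base, together with $B\cap T'$, would contradict the choice of $T'$.

**(P2)** *If $u$ is outer, $v\in X\cup Y$ lies in another class, and $X\triangle\{u,v\}$ is a base of $L$, then $v$ lies in the ball of a center.*

Otherwise all centers remain live for $B\triangle\{u,v\}$. Since $\delta(u,v)>2\rho$, Observation 2.1 shows that $u$ becomes live. Making this exchange and adding $u$ to $C$ is a move.

**(P3)** *If $u_1,u_2$ are outer points in different classes, and $v_1,v_2\in X\cup Y$ are distinct points in the ball of one center $c$, then $X\triangle\{u_1,u_2,v_1,v_2\}$ is not a base of $L$.*

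Otherwise make this exchange in $B$. Every center other than $c$ remains live. We have $\delta(u_1,u_2)>2\rho$ and $\delta(u_i,v_k)>\rho$ for all $i,k$, so both $u_1$ and $u_2$ become live. Replacing $C$ by $C-c+u_1+u_2$ completes a move.

The complement of $X\triangle W$ in $X\cup Y$ is $Y\triangle W$. So all three properties also hold with $(L,X,Y)$ replaced by $(L^*,Y,X)$, where $L^*$ is the dual of $L$.

For $c\in C$, let $Y_c=Y\cap\mathrm{ball}(c)$. Let $X(c)$ be the set of outer points $x\in X$ such that $X-x+y$ is a base of $L$ for some $y\in Y_c$. If $X(c)$ is nonempty and lies in a single class, call $c$ *narrow* and *mark* that class. Let $a$ be the number of narrow centers.

Apply the same definitions to $(L^*,Y,X)$. This gives some number $a^*$ of narrow centers in the dual, and marks at most $a^*$ further classes. Let $K$ be the set of points of $X\cup Y$ in central or marked classes, and let $R=(X\cup Y)\setminus K$.

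Write $L_1=L/(X\cap K)$. This matroid has $X\cap R$ as a base.

**Claim 1:** *The rank of $Y\cap K$ in $L_1$ is at most $|C|-a$.*

*Proof.* Every point of $X\cap R$ is outer and lies in a different class from every point of $Y\cap K$. By (P2), a point of $Y\cap K$ outside the sets $Y_c$ is therefore a loop of $L_1$. If $c$ is narrow for $(L,X,Y)$, then $X(c)\subseteq K$, so $Y_c$ also consists of loops. The same holds if $X(c)$ is empty. It remains to show that $Y_c$ has rank at most one when $X(c)$ meets at least two classes.

Let $X_0$ be the set of outer points of $X$, and let $L_0=L/(X\setminus X_0)$. Since $L_1$ is a contraction of $L_0$, it suffices to bound the rank $r$ of $Y_c$ in $L_0$. Suppose $r\ge2$.

Let $Q$ be the dual of the restriction of $L_0/Y_c$ to $X_0$. A set $Z\subseteq X_0$ is independent in $Q$ exactly when $(X_0\setminus Z)\cup Y_c$ spans $L_0$. The matroid $Q$ has rank $r$, and its nonloops are the points of $X(c)$.

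Take an independent pair of $Q$. If it lies within one class, take a nonloop from another class; this is parallel to at most one member of the pair. In either case we obtain an independent pair $\{x_1,x_2\}$ with its points in different classes.

The set $X_0-x_1-x_2$ then extends to a base of $L_0$ by two points $y_1,y_2\in Y_c$. So $X\triangle\{x_1,x_2,y_1,y_2\}$ is a base of $L$, contrary to (P3). □

**Claim 2:** *The set $Y\cap K$ spans $L_1$.*

*Proof.* Form a directed graph on the classes, with loops allowed. Draw an arc $\Gamma\to\Gamma'$ if $Y-y+x$ is a base of $L$ for some $x\in X\cap\Gamma$ and $y\in Y\cap\Gamma'$.

Suppose this graph has a cycle. Take a shortest one, $\Gamma_1\to\dots\to\Gamma_m\to\Gamma_{m+1}=\Gamma_1$, with witnesses $x_i\in\Gamma_i$ and $y_i\in\Gamma_{i+1}$. The fundamental circuit of $x_i$ with respect to $Y$ contains $y_i$. It contains no other $y_k$, since that would give a shorter cycle. The $m$ exchanges can therefore be made one after another. They yield a base other than $Y$ with the same class counts, contrary to (P1).

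So the classes can be ordered with every arc pointing to an earlier class. Each $x\in X$ is then spanned in $L$ by the points of $Y$ in earlier classes. On the other hand, (P2) shows that each $y\in Y\cap R$ is spanned in $L_1$ by the points of $X$ in its own class.

We show by induction along the order that $Y\cap K$ spans every $x\in X\cap R$ in $L_1$. Such an $x$ is spanned by points of $Y$ in earlier classes. Each of these either lies in $K$ or is spanned by the points of $X\cap R$ in its own class, to which the induction hypothesis applies. Since $X\cap R$ is a base of $L_1$, the claim follows. □

The two claims give $|X\cap R|\le|C|-a$. Applied to $(L^*,Y,X)$, they give $|Y\cap R|\le|C|-a^*$. There are at most $|C|$ central classes and at most $a+a^*$ marked ones. The number of classes meeting $X\cup Y$ is therefore at most

$$|C|+(a+a^*)+(|C|-a)+(|C|-a^*)=3|C|.\qquad\square$$

## 4 Factor Problems

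A perfect matching covers $P$ by disjoint edges. More generally, let $H$ be a connected graph on $q\ge2$ vertices, and let $\mathsf{fac}_H(P)$ be the least weight of vertex-disjoint copies of $H$ whose vertex sets partition $P$. The problem Remote-$H$-factor maximizes this quantity.

The *cutwidth* $\mathrm{cw}(H)$ is the least $k$ such that the vertices of $H$ can be placed in a row with at most $k$ edges crossing each gap. Paths have cutwidth 1 and cycles have cutwidth 2.

**Corollary 4.1** *Let $H$ be connected with $q\ge2$ vertices, where $q$ divides the rank of $M$. SHRINK has ratio at most $578\,\mathrm{cw}(H)$ for Remote-$H$-factor over the bases of $M$.*

*Proof.* By Theorem 3.1, it suffices to show that

$$\mathsf{con}_q(P)\le\mathsf{fac}_H(P)\le2\,\mathrm{cw}(H)\,\mathsf{con}_q(P).$$

The first inequality holds because an $H$-factor is a $q$-connector.

For the second, take an optimal $q$-connector. In each component, double a spanning tree and shortcut it to a path through that component's points of $P$. Cut these paths into blocks of $q$ consecutive points, and place $H$ on each block in an order attaining its cutwidth. By the triangle inequality, each copy weighs at most $\mathrm{cw}(H)$ times the length of its block. □

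The ratio is thus constant for every fixed connected $H$. For paths and cycles it does not depend on $q$.

## 5 Limitations

Chandra and Halldórsson derive their matching bound from their pseudoforest bound. Over bases that route is closed, for the following elementary reason.

Given a graph $G$ with at least two vertices, create one location per vertex, with distinct locations at distance 1. Put a forced point at each location. For each edge $uv$, create a district of quota one with a site at $u$ and a site at $v$.

The nearest-neighbor distances of a base sum to the number of locations holding only their forced point. These locations form an independent set of $G$. Conversely, the districts can avoid any given independent set. So Remote-pseudoforest over the bases of a partition matroid contains Maximum Independent Set, and has no constant-factor approximation unless P = NP [14].

Matching escapes this reduction because a location need not be emptied to contribute. It is enough to change the number of its points by one.

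## 6 Discussion

Remote-matching has a constant-factor approximation over the bases of every matroid of even rank, and so do the connector problems for every $q\ge2$ dividing the rank.

We have not tried to optimize the constant, and the gap to the lower bound of 2 is wide. Can partition matroids be handled with a ratio close to those known for the uniform matroid? Is the problem over bases strictly harder to approximate than the cardinality version? Lemma 3.4 uses the exchange structure of a single matroid, and we do not know whether a constant ratio is possible over the common bases of two.
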